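\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Zeroth-Order Nonconvex Nonsmooth Composite Optimization with Polylogarithmic Dependence on the Goldstein Radius\\ under Bounded Kink Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of stochastic nonconvex nonsmooth composite optimization grows as the Goldstein radius $\delta$ shrinks while the accuracy $\epsilon$ stays fixed. For general Lipschitz losses it grows like $1/\delta$. We introduce the \emph{kink mass} $K$, the total weight of the concave kinks of a loss. It is bounded independently of the input dimension and the sample size for ramp losses and for norm-bounded ReLU networks with a fixed number of units, on bounded data. For losses with bounded kink mass and an \emph{arbitrary} closed convex regularizer, we give a zeroth-order algorithm that finds a proximal Goldstein stationary point with $O\big(d\,(\log\frac1\delta)^{\widetilde O(K^2/\epsilon^2)}\big)$ function evaluations, where all parameters except $\delta$ and the dimension $d$ are fixed. We also prove that a bounded difference-of-convex decomposition cannot replace bounded kink mass. For differences of two $G$-Lipschitz convex functions in high dimension and fixed $\epsilon\le G/10^4$, every randomized algorithm needs $\delta^{-1+O(\epsilon/G)}$ local queries.
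\end{abstract}

\section{Introduction}
We consider the composite problem
\begin{align}
\min_{x\in\R^d}\ \phi(x):=F(x)+h(x),\qquad F(x)=\E_{\xi}[f_\xi(x)].\label{eq:obj}
\end{align}
The losses $f_\xi$ may be nonconvex and nonsmooth, and only their values are available. The regularizer $h$ is convex and known. Chen, Yu and Huang \cite{chen} studied this problem with two applications in mind, regularized ReLU networks and sparse support matrix machines. They defined the $(\gamma,\delta,\epsilon)$-proximal Goldstein stationary point (PGSP), which allows gradients of $F$ to be averaged over a ball of radius $\delta$. They found such a point with $O(d^{3/2}\delta^{-1}\epsilon^{-3})$ function evaluations and showed that $\delta=0$ is intractable in general. Li, Tsuchiya and Yamanishi \cite{li} have since lowered the cost to $O(d\delta^{-1}\epsilon^{-3})$.

The radius $\delta$ measures how much genuine stationarity has been relaxed, and all these bounds charge $1/\delta$ for it. For general Lipschitz functions this factor is necessary \cite{cutkosky,kornowski26}. It is natural to ask whether the motivating applications must pay it too, and what structure decides the matter. The obvious candidate is that these losses are differences of convex (DC) functions. We show that a stronger property is needed, and that the applications have it.

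\noindent$\bullet$ We relax weak convexity by allowing concave kinks of total weight $K$ (Assumption \ref{as:kink}). Convex kinks, including all those of $h$, are not counted. Ramp losses and ReLU networks satisfy this condition under norm bounds (Proposition \ref{prop:ex}).

\noindent$\bullet$ Under this condition, for every closed convex $h$ and fixed $\epsilon$, a PGSP can be found with a number of evaluations that is linear in $d$ and polylogarithmic in $1/\delta$ (Theorem \ref{thm:upper}). The degree of the polylogarithm is $\widetilde O(K^2/\epsilon^2)$. The guarantee is global and needs no growth, sharpness or general position condition.

\noindent$\bullet$ If we only know that $F=p-q$ with $p,q$ convex and $G$-Lipschitz, then for fixed $\epsilon\le G/10^4$ the cost in high dimension is at least $\delta^{-1+O(\epsilon/G)}$ (Theorem \ref{thm:lower}).

Table \ref{tab} collects these results.

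\begin{table}[h]
\centering
\caption{Dependence of the complexity of finding a PGSP on $d$ and $\delta$, with all other parameters fixed. The upper bounds allow any convex $h$. The lower bound has $h=0$, large $d$ and $\epsilon\le G/10^4$.}\label{tab}
\begin{tabular}{lll}
\hline
Class of $F$ & Complexity & Reference\\ \hline
Lipschitz & $O(d^{3/2}\delta^{-1})$ & \cite{chen}\\
Lipschitz & $O(d\,\delta^{-1})$ & \cite{li}\\
DC with $G$-Lipschitz parts & $\Omega(\delta^{-1+O(\epsilon/G)})$ & Theorem \ref{thm:lower}\\
Lipschitz with kink mass $K$ & $O\big(d\,(\log\frac1\delta)^{\widetilde O(K^2/\epsilon^2)}\big)$ & Theorem \ref{thm:upper}\\ \hline
\end{tabular}
\end{table}

\subsection{Paper Organization}
Section \ref{sec:pre} fixes the setting. Section \ref{sec:kink} defines the kink mass and bounds it in examples. Section \ref{sec:alg} gives the algorithm and its complexity, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:con} concludes. Further related work and all proofs are in the appendix.

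\section{Preliminaries}\label{sec:pre}
\subsection{Problem Formulation}
We write $\mathcal B(x,s)$ for the closed Euclidean ball and $a_+=\max\{a,0\}$. Fix an initial point $x_0$ and a length $r_0>0$, and let $\mathcal S=\{x:\phi(x)\le\phi(x_0)\}$. For $\bar x\in\mathcal S$, let $U(\bar x)$ be the open ball of radius $r_0$ around $\bar x$. We need regularity only on these balls. This matters because a network is not globally Lipschitz in its weights.

\begin{assum}\label{as:f}
For every $\bar x\in\mathcal S$, each $f_\xi$ is $L_\xi$-Lipschitz on $U(\bar x)$, where $\E[L_\xi^2]\le G^2$.
\end{assum}
\begin{assum}\label{as:h}
The function $h:\R^d\to\R\cup\{+\infty\}$ is closed and convex, $h(x_0)<\infty$, and $\phi(x_0)-\inf\phi\le\Delta<\infty$.
\end{assum}

The algorithm may draw $\xi$ and evaluate $f_\xi$ at two points. As in \cite{li}, it may also evaluate $h$ and solve convex subproblems involving $h$ over a ball. We count the evaluations of $f_\xi$.

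\subsection{Fundamentals of Nonsmooth Analysis}
Let $\partial F$ be the Clarke subdifferential \cite{clarke}. The Goldstein subdifferential \cite{goldstein} is the compact convex set $\partial_\delta F(x)={\rm conv}\bigcup_{y\in\mathcal B(x,\delta)}\partial F(y)$.

\begin{definition}[\cite{chen}]
Let
\[
\mathcal G_{\gamma h}(x,g)=\tfrac1\gamma\big[x-{\rm prox}_{\gamma h}(x-\gamma g)\big],\qquad
\mathcal W_h(x,g)=\sup_y\big[h(x)-h(y)-\ip{g}{y-x}\big].
\]
A point $x$ is a \textbf{$(\gamma,\delta,\epsilon)$-PGSP} if $\|\mathcal G_{\gamma h}(x,g)\|\le\epsilon$ for some $g\in\partial_\delta F(x)$. It is a \textbf{$(\delta,\epsilon)$-conditional gradient Goldstein stationary point (CGGSP)} if $\mathcal W_h(x,g)\le\epsilon$ for some $g\in\partial_\delta F(x)$.
\end{definition}

When $h=0$, a PGSP is a $(\delta,\epsilon)$-Goldstein stationary point in the sense of \cite{zhang}. Both notions are controlled by the local composite gap of \cite{li}. For $h(x)<\infty$ and $s>0$, set
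\begin{align}
\mathcal C_s(x,g)=\frac1s\max_{\|u\|\le s}\big[h(x)-h(x+u)-\ip gu\big],\qquad
\sigma(x,s)=\min_{g\in\partial_{2s}F(x)}\mathcal C_s(x,g).
\end{align}
We think of $\sigma(x,s)$ as the slope of $\phi$ at scale $s$.

\begin{proposition}\label{prop:gap}
We have $\|\mathcal G_{\gamma h}(x,g)\|\le\max\{\mathcal C_s(x,g),s/\gamma\}$. If the supremum defining $\mathcal W_h(x,g)$ is attained within distance $D$ of $x$, then $\mathcal W_h(x,g)\le\max\{D,s\}\,\mathcal C_s(x,g)$.
\end{proposition}

\subsection{Zeroth-Order Gradient Estimation}
Let $F_\rho(x)$ be the average of $F$ over $\mathcal B(x,\rho)$. With $e$ uniform on the unit sphere, define
\[
\hat g_\rho(x)=\frac d{2\rho}\big[f_\xi(x+\rho e)-f_\xi(x-\rho e)\big]e .
\]
\begin{lemma}[\cite{lin}; see Proposition 3 and Lemma 7 of \cite{ks24}]\label{lem:zo}
Suppose Assumption \ref{as:f} holds and $\mathcal B(x,\rho)\subset U(\bar x)$ for some $\bar x\in\mathcal S$. Then $|F_\rho(x)-F(x)|\le\rho G$, $\E\hat g_\rho(x)=\nabla F_\rho(x)\in\partial_\rho F(x)$, and $\E\|\hat g_\rho(x)\|^2\le16\sqrt{2\pi}\,dG^2$.
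\end{lemma}
The cited statements concern globally Lipschitz losses. They apply here after a Lipschitz extension of $f_\xi$ from $U(\bar x)$.

\section{Kink Mass of a Nonsmooth Loss}\label{sec:kink}
A \emph{switching function} on $U(\bar x)$ is a $1$-Lipschitz function $z$ whose gradient is $(1/r_0)$-Lipschitz. The basic example is the signed distance to a hyperplane.

\begin{assum}[Kink mass at most $K$]\label{as:kink}
For every $\bar x\in\mathcal S$ there is a measure $\nu$ of total mass at most $K$, on a measurably indexed family of switching functions, such that for all $x,y\in U(\bar x)$ and $g\in\partial F(x)$,
\begin{align}
F(y)\ge F(x)+\ip g{y-x}-\frac G{r_0}\|y-x\|^2-\int_{\{z:\,z(x)z(y)\le0\}}|z(y)|\,d\nu(z).\label{eq:kink}
\end{align}
\end{assum}

\noindent\textbf{Remark:} With $\nu=0$ this is weak convexity. The integral charges each concave kink met between $x$ and $y$ by how far $y$ lies beyond it. The algorithm uses the numbers $K,G,r_0,\Delta$. It does not know $\nu$ or any decomposition of $F$.

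\begin{proposition}\label{prop:ex}
1. Let $f_\xi(x)=c_\xi(x)-\sum_i(\ip{a_{\xi,i}}x+b_{\xi,i})_+$, where $c_\xi$ is convex and the sum is finite. If Assumption \ref{as:f} holds, then Assumption \ref{as:kink} holds with $K=\E\sum_i\|a_{\xi,i}\|$.

For the next two items, let $f_\xi$ be the loss of a feedforward ReLU network with weights $x$. Suppose that $\mathcal S$ is bounded and that each input, with a $1$ appended for the bias, has norm at most $B$. Suppose also that the loss is $\Lambda$-Lipschitz, with $\Lambda$-Lipschitz gradient, in the network output.

\noindent 2. Suppose there is one hidden layer, of width $d_1$, and the column norms of the output weight matrix sum to at most $S$ on $\mathcal S$. Then Assumptions \ref{as:f} and \ref{as:kink} hold with $r_0=1/d_1$, $G=C$ and $K=\Lambda B(S+1)$.

\noindent 3. For any depth and $n_h$ hidden units, they hold with $r_0=1$, $G=C$ and $K=C2^{n_h}$.

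Here $C$ depends only on $B$, $\Lambda$, the depth and $\sup_{x\in\mathcal S}\|x\|$.
\end{proposition}

\noindent\textbf{Remark:} Item 1 covers the ramp loss $(1-\ip ax)_+-(c-\ip ax)_+$ with $K=\E\|a\|$. It therefore covers the ramp-loss sparse support matrix machine, whose $\ell_1$ and nuclear norm penalties go into $h$. For the two-layer network with cross-entropy loss and penalty $\lambda_1\|x\|_1+\frac{\lambda_2}2\|x\|^2$ studied in \cite{chen}, item 2 applies to bounded inputs with $S=\phi(x_0)/\lambda_1$. In both cases the bound on $K$ involves neither the dimension nor the number of samples, and the data distribution may be continuous.

\section{Zeroth-Order Threshold Sweeping (0-TS) Algorithm}\label{sec:alg}
The algorithm is built on a test that either finds a descent step of a prescribed slope or reports that the slope is small. The test is the inner loop of \cite{li} followed by a validation step.

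\begin{proposition}\label{prop:probe}
Let Assumptions \ref{as:f}--\ref{as:h} hold, and let $x\in\mathcal S$, $0<s<r_0/2$, $\tau>0$, $0<\alpha\le G$ and $0<\zeta'\le\frac12$. There is a procedure $\textsc{Probe}(x,s,\tau)$ that uses $O\big(d(G/\alpha)^3\log^2\frac{G}{\alpha\zeta'}\big)$ evaluations and returns either a point $y$ or \textsc{None}. With probability at least $1-\zeta'$ its answer is \emph{correct}, in the following sense. A returned point satisfies $\|y-x\|\le s$ and $\phi(y)\le\phi(x)-\tau s$, and \textsc{None} is returned only if $\sigma(x,s)\le\tau+\alpha$.
\end{proposition}

Enlarging $K$ or $G$ preserves the assumptions, so we take $\epsilon\le K\le G$. Put $\chi=K/\epsilon$ and $\delta'=\min\{\delta,\gamma\epsilon\}$. The hyperparameters, whose constants we have not optimized, are
\begin{equation}\label{eq:par}
\begin{gathered}
J=\lceil\log_2(2+r_0/\delta')\rceil,\qquad N=\lceil\log_2(480\chi)\rceil,\qquad M=4^{N+5},\qquad \omega=\frac\epsilon{4M},\\
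\kappa=\lceil600MJG/\epsilon\rceil^{-1},\qquad m=\kappa^{-4},\qquad \alpha=\kappa G,\qquad r=\kappa r_0,\qquad s_{\min}=\tfrac12\min\{\delta',r\}.
\end{gathered}
\end{equation}

The slope demanded of each step follows a fixed self-similar schedule. The list $\mathsf S_0(\tau)$ has the single entry $\tau$. For $k\ge1$, the list $\mathsf S_k(\tau)$ consists of $m^N$ identical \emph{rounds}. Each round is the increasing \emph{sweep}
\[
\tau+\frac\omega m,\ \ \tau+\frac{2\omega}m,\ \ \ldots,\ \ \tau+\omega,
\]
followed by $m$ copies of $\mathsf S_{k-1}(\tau+\omega)$. All entries of $\mathsf S_M(\epsilon/2)$ lie in $[\epsilon/2,3\epsilon/4]$.

\begin{algorithm}[h]
\caption{Zeroth-order threshold sweeping (0-TS)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $x_0$ and the hyperparameters (\ref{eq:par}). Set $t=0$.
\FOR{epochs $1,2,\ldots$}
\FOR{each threshold $\tau$ of $\mathsf S_M(\epsilon/2)$, in order}
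\STATE Call $\textsc{Probe}(x_t,s,\tau)$ for $s=s_{\min},2s_{\min},4s_{\min},\ldots$ while $s\le r$, stopping at the first \textsc{None}.
\STATE If the first call returned \textsc{None}, \textbf{output} $x_t$ and stop.
\STATE Let $x_{t+1}$ be the last point returned and $s_t$ the radius of that call. Set $\tau_t=\tau$ and $t\leftarrow t+1$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence of 0-TS Algorithm]\label{thm:upper}
Let Assumptions \ref{as:f}--\ref{as:kink} hold with $0<\epsilon\le K\le G$, and let $\gamma,\delta>0$ and $\zeta\in(0,\frac12]$. Run Algorithm \ref{alg} with the probe confidence $\zeta'$ specified in Appendix \ref{app:upper}. With probability at least $1-\zeta$, it outputs a $(\gamma,\delta,\epsilon)$-PGSP $x$ with $\phi(x)\le\phi(x_0)$ and $\sigma(x,s_{\min})\le\epsilon$, after at most
\begin{align}
d\,\Big(1+\frac\Delta{\epsilon r_0}\Big)\Big(\frac{2GJ}\epsilon\Big)^{C\chi^2\log(2\chi)}\log^2\Big(\frac{2+\Delta/(\epsilon r_0)}\zeta\Big)\label{eq:cost}
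\end{align}
function evaluations. Here $C$ is an absolute constant, $\chi=K/\epsilon$, and $J=\lceil\log_2(2+r_0/\min\{\delta,\gamma\epsilon\})\rceil$.
\end{thm}

\noindent\textbf{Remark:} The proof rests on the following picture. If a point has a small slope and the path later descends more steeply, then concave kinks must have supplied the difference. A sweep that raises the threshold by $\omega$ therefore uses up kink mass of order $\omega$. This alone suffices only when $K\lesssim\epsilon$. Repeating the round many times forces the path to be nearly straight somewhere, with almost all remaining kinks nearly parallel to it, at an angle of order $M^{-1/2}$. Such kinks supply slope inefficiently, so each level of the schedule uses up mass of order $\omega\sqrt M$. Over $M$ levels this adds up to order $\epsilon\sqrt M$, which exceeds $K$.

\noindent\textbf{Comparison with Existing Results:} With the other parameters fixed, (\ref{eq:cost}) replaces the factor $1/\delta$ of \cite{chen,li} by a power of $\log(1/\delta)$. It keeps the linear dependence on $d$ of \cite{ks24,li}. The price is a bound that is exponential in $\widetilde O(\chi^2)$, so the improvement concerns small radii at a fixed accuracy. If Assumptions 1--3 of \cite{chen} also hold, with their radius $R$, and $x_0$ is their feasible point, then Proposition \ref{prop:gap} applies with $D=2R$. For $\delta\le 2R$ the output is then also a $(\delta,2R\epsilon)$-CGGSP.

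An exponentially small radius is now affordable. When the kinks are known hyperplanes, the radius can be removed altogether.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:upper}, suppose we are given rational hyperplanes of total bit length $b$. Suppose that on each $U(\bar x)$ and each closed full-dimensional cell of their arrangement, $F$ agrees with a function whose gradient is $(G/r_0)$-Lipschitz. Then, for a suitable $\delta=2^{-{\rm poly}(b)}\min\{1,\gamma\epsilon,r_0\epsilon/G\}$, one orthogonal projection turns the output of Theorem \ref{thm:upper} into a $(\gamma,0,2\epsilon)$-PGSP.
\end{corollary}

This applies to ramp losses and to the two-layer networks of Proposition \ref{prop:ex} on finite rational data, with any convex regularizer. It reaches the notion that Theorem 1 of \cite{chen} shows to be intractable for general Lipschitz losses.

\section{Lower Bound for Difference-of-Convex Losses}\label{sec:lower}
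In item 1 of Proposition \ref{prop:ex}, $F$ is a convex function minus a $K$-Lipschitz convex function. One may hope that this is all Theorem \ref{thm:upper} needs. The next result rules this out, even with exact gradients. An oracle is \emph{local} if its answer at $x$ is the same for any two functions that agree near $x$. We count the output of an algorithm as one of its queries.

\begin{thm}\label{thm:lower}
Let $G,\Delta>0$, $0<\epsilon\le G/10^4$ and $0<\delta\le\Delta\epsilon^2/G^3$. For all sufficiently large $d$ and every randomized algorithm with a local oracle, there are convex $G$-Lipschitz functions $p,q:\R^d\to\R$ with the following properties. The function $F=p-q$ is $G$-Lipschitz and satisfies $F(0)-\inf F\le\Delta$. With probability at least $9/10$, none of the first
\[
\Big\lfloor\Big(\frac{\Delta\epsilon^2}{G^3\delta}\Big)^{1-6000\epsilon/G}\Big\rfloor
\]
queries to $F$ is a $(\delta,\epsilon)$-Goldstein stationary point.
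\end{thm}

\noindent\textbf{Comparison with Existing Results:} The lower bounds of \cite{cutkosky,kornowski26} constrain only the Lipschitz constant of $F$. Here both convex parts stay $G$-Lipschitz as $\delta\to0$. A chain with $T$ links of constant slope naturally has a concave part with Lipschitz constant about $\sqrt T$. Our construction hands each completed link over to a sequence of longer and flatter ones, until its slope is of order $1/\sqrt T$. Any point at which too many handovers are unfinished is itself nonstationary.

\section{Conclusion}\label{sec:con}
At a fixed accuracy, bounded kink mass reduces the cost of the Goldstein radius from $1/\delta$ to a polylogarithm, whatever the convex regularizer. A bounded DC decomposition leaves nearly the whole factor $1/\delta$ in place when $\epsilon/G$ is small. The results are theoretical, and the constants of Algorithm \ref{alg} are far too large for direct use. We have not determined the best possible dependence on $K/\epsilon$, or whether the factor $2^{n_h}$ for deep networks can be reduced.

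\begin{thebibliography}{99}\small
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.
\bibitem{buzaglo} G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{cn} J. Cheeger and A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. \emph{Invent. Math.}, 2013.
\bibitem{chen} Z. Chen, P. Yu and H. Huang. Zeroth-order methods for stochastic nonconvex nonsmooth composite optimization. arXiv:2510.04446, 2025.
\bibitem{clarke} F. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{cutkosky} A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
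\bibitem{dd18} D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. Preprint, 2018.
\bibitem{dd19} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{dj} D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. \emph{Found. Comput. Math.}, 2024.
\bibitem{duchi} J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. COLT, 2010.
\bibitem{goldstein} A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 1977.
\bibitem{kl1} S. Kong and A. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. \emph{Math. Oper. Res.}, 2024.
\bibitem{kl2} S. Kong and A. Lewis. Lipschitz minimization and the Goldstein modulus. Preprint, 2024.
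\bibitem{kornowski26} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem{ks24} G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{JMLR}, 2024. arXiv:2307.04504.
\bibitem{li} M. Li, T. Tsuchiya and K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.
\bibitem{lin} T. Lin, Z. Zheng and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.
\bibitem{scholtes} S. Scholtes. \emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.
\bibitem{ts} L. Tian and A. M.-C. So. Testing stationarity concepts for ReLU networks: hardness, regularity, and robust algorithms. arXiv:2302.12261, 2023.
\bibitem{tzs} L. Tian, K. Zhou and A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. ICML, 2022.
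\bibitem{zhang} J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie and S. Sra. Complexity of finding stationary points of nonsmooth nonconvex functions. ICML, 2020.
\end{thebibliography}

\appendix
\section{Related Works}
\noindent\textbf{Finite-time Goldstein Stationarity:} Finite-time guarantees for Goldstein's descent method \cite{goldstein} begin with \cite{zhang}. The rate $\delta^{-1}\epsilon^{-3}$ was obtained with stochastic gradients in \cite{cutkosky} and, up to a factor $d$, with function values in \cite{ks24}. Constrained and composite problems are treated in \cite{buzaglo,chen,li}.

\noindent\textbf{Structured Nonsmooth Objectives:} For convex functions, gradual regularization finds near-stationary points by working through a geometric sequence of scales \cite{az,dd18}. Our sweeps play a similar role. Weakly convex functions are treated in \cite{dd19}. Kong and Lewis \cite{kl1} measure nonconvexity along line segments and obtain deterministic guarantees for DC functions that are polynomial in $1/\delta$. Searching over Goldstein radii appears in \cite{dj,kl2}, where it gives nearly linear convergence locally, under growth and regularity conditions. Tian, Zhou and So \cite{tzs} pass from Goldstein to near-Clarke stationarity for certain shallow networks under conditions on the data. Rounding onto nearby kinks, as in Corollary \ref{cor}, is used for stationarity testing in \cite{ts}.

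\noindent\textbf{Proof Techniques:} Deducing approximate symmetry from a monotone quantity that barely changes across scales is an idea from quantitative stratification \cite{cn}. Chains hidden by a random rotation are a standard source of lower bounds \cite{carmon}. To our knowledge, Assumption \ref{as:kink}, the nested schedule with its analysis, and the handover construction are new.

\section{Supporting Lemmas}
\begin{lemma}\label{lem:cert}
Let Assumptions \ref{as:f}--\ref{as:kink} hold. Suppose $h(x)<\infty$, $\mathcal B(x,4s)\subset U(\bar x)$ and $\sigma(x,2s)\le\epsilon\le G$. Then there is a vector $w$ with $\|w\|\le\sigma(x,2s)$ such that for all $y\in U(\bar x)$,
\begin{align}
\phi(x)-\phi(y)&\le3G\|y-x\|+2\epsilon s,\label{eq:crude}\\
\phi(x)-\phi(y)&\le-\ip w{y-x}+10Gs+\frac G{r_0}\big(\|y-x\|+4s\big)^2+\int_X|z(y)|\,d\nu,\label{eq:fine}
\end{align}
where $X=\{z:|z(y)|\le|z(y)-z(x)|+4s\}$.
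\end{lemma}
\begin{proof}
Write $\sigma=\sigma(x,2s)$ and let $g\in\partial_{4s}F(x)$ attain it. Let $u$ minimize $h(x+u)+\ip gu$ over $\|u\|\le2s$. The center of this ball has finite value, so the subdifferential sum rule applies. It gives $w\in g+\partial h(x+u)$ with $-w$ normal to the ball at $u$, that is, $-\ip wu=2s\|w\|$. The subgradient inequality at $x+u$ now reads
\[
h(y)+\ip g{y-x}\ge h(x)-2s\sigma+2s\|w\|+\ip w{y-x}.
\]
Taking $y=x$ gives $\|w\|\le\sigma$. For general $y$ we get
\begin{align}
h(x)-h(y)\le\ip{g-w}{y-x}+2\epsilon s.\label{eq:hpart}
\end{align}
Since $F$ is $G$-Lipschitz and $\|g-w\|\le2G$, this proves (\ref{eq:crude}).

The vector $g$ is a convex combination of vectors $g'\in\partial F(x')$ with $\|x'-x\|\le4s$. If $z(x')z(y)\le0$, then $|z(y)|\le|z(y)-z(x')|$, so $z\in X$. Applying (\ref{eq:kink}) at $x'$ therefore gives
\[
F(y)\ge F(x)+\ip{g'}{y-x}-8Gs-\frac G{r_0}\big(\|y-x\|+4s\big)^2-\int_X|z(y)|\,d\nu .
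\]
Take the convex combination and use (\ref{eq:hpart}) to obtain (\ref{eq:fine}).
\end{proof}

\section{Proof of Proposition \ref{prop:gap}}
By convexity of $h$, every $y$ satisfies
\[
h(x)-h(y)-\ip g{y-x}\le\max\{s,\|y-x\|\}\,\mathcal C_s(x,g).
\]
This proves the second claim. For $y={\rm prox}_{\gamma h}(x-\gamma g)$ we have $(x-y)/\gamma-g\in\partial h(y)$, so the left side is at least $\|y-x\|^2/\gamma$. Hence either $\|y-x\|\le s$ or $\|y-x\|/\gamma\le\mathcal C_s(x,g)$. \qed

\section{Proof of Proposition \ref{prop:ex}}
Let $F^\circ$ be the Clarke directional derivative. For $g\in\partial F(x)$, Fatou's lemma gives
\[
\ip gv\le F^\circ(x;v)\le\E f_\xi^\circ(x;v)=\E\max_{g'\in\partial f_\xi(x)}\ip{g'}v .
\]
It thus suffices to prove (\ref{eq:kink}) for each $f_\xi$ and to average the measures. We use the following elementary fact. If $\pi\in[0,1]$ and $\pi a=a_+$, then
\begin{align}
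0\le b_+-\pi b\le|b|\,\mathbf 1\{ab\le0\}\quad\text{for all }b\in\R.\label{eq:hinge}
\end{align}

\noindent\textbf{Proof of Item 1:} Every element of $\partial f_\xi(x)$ is a subgradient of $c_\xi$ minus a sum of subgradients of the hinges. Apply the subgradient inequality to $c_\xi$ and (\ref{eq:hinge}) to each hinge. This gives (\ref{eq:kink}) with mass $\|a_{\xi,i}\|$ on the switching function $(\ip{a_{\xi,i}}\cdot+b_{\xi,i})/\|a_{\xi,i}\|$, for each $a_{\xi,i}\ne0$.

\noindent\textbf{Proof of Items 2 and 3:} Number the hidden units layer by layer. For $\pi\in\{0,1\}^{n_h}$, \emph{freezing} unit $i$ means replacing its ReLU by multiplication by $\pi_i$. Let $f_\pi$ be the loss of the fully frozen network, and let $z_{i,\pi}$ be the input of unit $i$ in that network. It depends on $\pi$ only through earlier layers. Within distance $1$ of $\mathcal S$, these functions and their gradients are $C_1$-Lipschitz, where $C_1$ depends only on the quantities listed in the proposition.

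Say that $\pi$ \emph{fits} $x$ if $\pi_iz_{i,\pi}(x)=(z_{i,\pi}(x))_+$ for all $i$. Then $f_\xi(x)=f_\pi(x)$. A pattern that does not fit $x$ fits no nearby point. So near $x$, the function $f_\xi$ is a continuous selection of those $f_\pi$ whose patterns fit $x$. Consequently $\partial f_\xi(x)$ lies in the convex hull of their gradients \cite{scholtes}, and Assumption \ref{as:f} holds with $G=C_1$.

Fix a pattern $\pi$ that fits $x$. At the weights $y$, freeze the units one at a time, in order. When unit $i$ is frozen, its input is $z_{i,\pi}(y)$. By (\ref{eq:hinge}),
\[
|f_\xi(y)-f_\pi(y)|\le\sum_i\Lambda_i\,|z_{i,\pi}(y)|\,\mathbf 1\{z_{i,\pi}(x)z_{i,\pi}(y)\le0\},
\]
where $\Lambda_i$ bounds, over $U(\bar x)$, the Lipschitz constant of the loss in the output of unit $i$. Also $f_\pi(y)\ge f_\xi(x)+\ip{\nabla f_\pi(x)}{y-x}-\frac{C_1}2\|y-x\|^2$.

Together these give (\ref{eq:kink}) with mass $C_1\Lambda_i$ on each of the functions $z_{i,\pi}/C_1$. There are fewer than $2^{n_h}$ of them, which proves item 3. With one hidden layer, $z_{i,\pi}$ is affine, $B$-Lipschitz and independent of $\pi$. We may also take $\Lambda_i=\Lambda(\|v_i\|+r_0)$, where $v_i$ is the $i$th output column at $\bar x$. The total mass is then at most $\Lambda B(S+d_1r_0)$, which proves item 2. \qed

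\section{Proof of Proposition \ref{prop:probe}}
Put $\psi(u)=h(x+u)-h(x)$, $\rho=\alpha s/(16G)$, $\Sigma=7G\sqrt d$, $n=\lceil(16\Sigma/\alpha)^2\rceil$ and $\mu=2s/(\Sigma\sqrt n)$. A \emph{trial} starts from a minimizer $u_1$ of $\psi$ over $\|u\|\le s$. For $i=1,\ldots,n$, it draws $\theta_i$ uniformly from $[0,1]$ and sets
\[
\hat g_i=\hat g_\rho(x+\theta_iu_i),\qquad u_{i+1}=\arg\min_{\|u\|\le s}\Big[\ip{\hat g_i}u+\psi(u)+\frac1{2\mu}\|u-u_i\|^2\Big].
\]
It proposes $y=x+u_I$, with $I$ uniform on $\{1,\ldots,n\}$. Let $Y=(\phi(x)-\phi(y))/s$.

This is composite mirror descent \cite{duchi}. For $\|u\|\le s$, the optimality of $u_{i+1}$ and Young's inequality give
\[
\ip{\hat g_i}{u_i-u}+\psi(u_{i+1})-\psi(u)\le\frac{\|u_i-u\|^2-\|u_{i+1}-u\|^2}{2\mu}+\frac\mu2\|\hat g_i\|^2 .
\]
Sum over $i$, and use $\psi(u_1)\le\psi(u_{n+1})$ and Lemma \ref{lem:zo}. For every fixed $u$ in the ball with $\psi(u)<\infty$,
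\begin{align}
\frac1n\sum_{i=1}^n\E\big[\ip{\hat g_i}{u_i-u}+\psi(u_i)-\psi(u)\big]\le\frac{2s\Sigma}{\sqrt n}\le\frac{\alpha s}8.\label{eq:regret}
\end{align}

Write $\sigma=\sigma(x,s)$. By the minimax theorem, some $u$ in the ball satisfies $\ip gu+\psi(u)\le-s\sigma$ for all $g\in\partial_{2s}F(x)$. Lemma \ref{lem:zo} shows that $\E\hat g_i\in\partial_{2s}F(x)$. Integrating over $\theta_i$, it also shows that
\[
\E\ip{\hat g_i}{u_i}=\E[F_\rho(x+u_i)-F_\rho(x)]\ge\E[F(x+u_i)-F(x)]-\frac{\alpha s}8 .
\]
Hence (\ref{eq:regret}) gives $\E Y\ge\sigma-\alpha/4$. On the other hand, $Y\le\sigma+2G$ always holds, by the definition of $\sigma$. Markov's inequality for $\sigma+2G-Y$ now gives $\mathbb P(Y>\sigma-\alpha/2)\ge\alpha/(10G)$.

The procedure runs $\lceil(10G/\alpha)\ln(2/\zeta')\rceil$ independent trials. It estimates each $Y$ to within $\alpha/4$ by a median of means of fresh samples, with total failure probability at most $\zeta'/2$. The variance of $(f_\xi(x)-f_\xi(y))/s$ is at most $G^2$, so this costs $O((G/\alpha)^2\log\frac G{\alpha\zeta'})$ evaluations per trial. The procedure returns a proposal whose estimate is at least $\tau+\alpha/4$, or \textsc{None} if there is none.

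When the estimates are accurate, a returned proposal has $Y\ge\tau$. If $\sigma>\tau+\alpha$, then with probability at least $1-\zeta'/2$ some trial has $Y>\tau+\alpha/2$, and that trial passes the test. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
A \emph{stretch} $P$ is a nonempty set of consecutive steps. We write $x_P$ for its first point and $|P|=\sum_{t\in P}s_t$ for its \emph{length}. The theorem follows from a deterministic statement.

\begin{lemma}\label{lem:epoch}
If all probes so far are correct, then every completed epoch has length greater than $r/2$.
\end{lemma}

\begin{proof}
Suppose that a completed epoch has length at most $r/2$. Let $\bar x\in\mathcal S$ be its first point, and let $\nu$ be the measure of Assumption \ref{as:kink} at $\bar x$. All steps and stretches below belong to this epoch.

\medskip\noindent\textbf{Step 1: Basic facts.}
Every step has $2s_t\le r$, so the probe at radius $2s_t$ returned \textsc{None}. Thus $\sigma(x_t,2s_t)\le\tau_t+\alpha\le\epsilon$. Lemma \ref{lem:cert}, with $x=x_t$ and $s=s_t$, provides a vector $w_t$ with $\|w_t\|\le\tau_t+\alpha$. We write $X_t(y)$ for the set $X$ of that lemma, and $H_t(y)=\int_{X_t(y)}|z(y)|\,d\nu$.

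Suppose that the stretch from $x_t$ to a later iterate $y$ has length $\ell\ge8s_t$. Along it $\phi$ decreases by at least $\epsilon\ell/2$. So (\ref{eq:crude}) gives
\begin{align}
\ell\ge\|y-x_t\|\ge\frac{\epsilon\ell}{12G}\ge\kappa\ell.\label{eq:chord}
\end{align}
Put $a_z=\nabla z(\bar x)$. All iterates lie in $\mathcal B(\bar x,r)$, so any two iterates $x,y$ satisfy
\begin{align}
|z(y)-z(x)-\ip{a_z}{y-x}|\le\kappa\|y-x\|.\label{eq:lin}
\end{align}
Since $r<2^Js_{\min}$, the length of every stretch lies in one of the $J$ \emph{classes} $[2^is_{\min},2^{i+1}s_{\min})$, $0\le i<J$.

The kinks \emph{near} a stretch $P$ form the set $\cN(P)=\{z:|z(x_P)|\le6|P|\}$. If $Q\subset P$, then $\|x_Q-x_P\|\le|P|-|Q|$, and therefore $\cN(Q)\subset\cN(P)$. If $x_t$ and $y$ are iterates in $P$, then every $z\in X_t(y)$ has $|z(y)|\le5|P|$, and therefore $X_t(y)\subset\cN(P)$.

\medskip\noindent\textbf{Step 2: The induction.}
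A \emph{$k$-block} is a stretch that executes one of the copies of $\mathsf S_k$ in the recursive definition of the schedule. Put $\eta=2K/M=8\chi\omega$. We claim that
\begin{align}
\nu(\cN(P))\ge k\eta\quad\text{for every $k$-block }P.\label{eq:claim}
\end{align}
For $k=M$ this says that $\nu$ has mass at least $2K$, which is the desired contradiction. For $k=0$ it is trivial.

Assume (\ref{eq:claim}) for $k-1$, and suppose that a block $P$ executing $\mathsf S_k(\tau)$ violates it. Call the $(k-1)$-blocks in $P$ \emph{sub-blocks}. Each sub-block $Q$ satisfies
\begin{align}
\nu\big(\cN(P)\setminus\cN(Q)\big)<\eta.\label{eq:deep}
\end{align}
Call the steps of $P$ outside its sub-blocks \emph{sweep steps}. Put $\bar\tau=\tau+\omega+\alpha$. For a sweep step $t$, the vector $e_t=-w_t/\bar\tau$ has norm at most $1$.

We make two definitions. A sweep step $t$ \emph{sees} a later sub-block $Q$ if $s_t+|Q|\le\kappa\|x_Q-x_t\|$. A union $R$ of consecutive rounds of $P$ is \emph{$\beta$-flat} if there is an exceptional set $Z$ with $\nu(Z)\le\kappa G$ such that
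\[
|\ip{a_z}{e_t}|\le\beta\quad\text{for all }z\in\cN(R)\setminus Z\text{ and all sweep steps }t\in R.
\]
The block $P$ is $1$-flat. Steps 3 and 4 find a single round that is $2^{-N}$-flat, and Step 5 shows that no such round exists.

\medskip\noindent\textbf{Step 3: In a flat stretch, chords follow $e_t$.}
Let $R$ be $\beta$-flat with $\beta\ge2^{-N}=32/\sqrt M$. Suppose that $t$ sees $Q$ and both lie in $R$. Put $y=x_Q$, $D=\|y-x_t\|$, $v=(y-x_t)/D$ and $\theta=\|v-e_t\|$. We show that
\begin{align}
\theta\le\beta/4.\label{eq:angle}
\end{align}
By (\ref{eq:lin}) and $s_t+|Q|\le\kappa D$, every $z\in X_t(y)$ satisfies
\begin{align}
|z(y)|\le\begin{cases}6\kappa D&\text{if }z\in\cN(Q),\\ 2D&\text{if }z\in Z,\\ (\beta+\theta+5\kappa)D&\text{otherwise.}\end{cases}\label{eq:cases}
\end{align}
The three sets have mass at most $G$, $\kappa G$ and $\eta$ respectively, the last by (\ref{eq:deep}). Since $\eta\le G$, we get $H_t(y)\le[\eta(\beta+\theta)+13\kappa G]D$.

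All thresholds in $P$ are at least $\tau$, so $\phi(x_t)-\phi(y)\ge\tau D$. Moreover $(D+4s_t)^2/r_0\le4\kappa D$. Substituting into (\ref{eq:fine}) and dividing by $D$ gives
\[
\tau\le\bar\tau\ip{e_t}v+\eta(\beta+\theta)+27\kappa G .
\]
We have $\alpha+27\kappa G\le\omega$, $\bar\tau\ge\epsilon/2$ and $8\chi\le\sqrt M$. Therefore
\[
\theta^2\le2(1-\ip{e_t}v)\le\frac4\epsilon\big[2\omega+\eta(\beta+\theta)\big]\le\frac2M+\frac{\beta+\theta}{\sqrt M}\le\frac{\beta^2}{512}+\frac{\beta(\beta+\theta)}{32}.
\]
If $\beta<4\theta$, the right side is less than $\frac{21}{32}\theta^2$, which is impossible. This proves (\ref{eq:angle}).

\medskip\noindent\textbf{Step 4: Flatness improves on a part.}
Let $R$ consist of $m^i$ rounds, $i\ge1$, and be $\beta$-flat with $\beta\ge2^{-N}$. Split it into $m$ consecutive parts of $m^{i-1}$ rounds. We show that some part is $\beta/2$-flat.

Some class $[\lambda,2\lambda)$ contains the lengths of at least $m/J\ge8\kappa^{-3}$ parts. Take every $8\kappa^{-2}$-th of these parts, to get $R_1,\ldots,R_{1/\kappa}$ in time order. For $a<b$, put $S_{ab}=|R_a|+|R_b|<4\lambda$. The stretch from $x_{R_a}$ to $x_{R_b}$ has length at least $8\kappa^{-2}\lambda\ge2\kappa^{-2}S_{ab}$. By (\ref{eq:chord}),
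\[
\|x_{R_b}-x_{R_a}\|\ge2S_{ab}/\kappa .
\]

The sets $Z_a=\cN(R_a)\setminus\bigcup_{b>a}\cN(R_b)$ are disjoint, so some $a$ has $\nu(Z_a)\le\kappa G$. Fix this $a$. Let $z\in\cN(R_a)\setminus Z_a$, and let $t$ be a sweep step of $R_a$. Then $z\in\cN(R_b)$ for some $b>a$.

Choose a sub-block $Q\subset R_b$, and define $D$ and $v$ as in Step 3. We have $D\ge2S_{ab}/\kappa-S_{ab}\ge S_{ab}/\kappa$, so $t$ sees $Q$. Also $|z(x_Q)-z(x_t)|\le7S_{ab}\le7\kappa D$, and (\ref{eq:lin}) gives $|\ip{a_z}v|\le8\kappa$. By (\ref{eq:angle}),
\[
|\ip{a_z}{e_t}|\le8\kappa+\beta/4\le\beta/2 .
\]
So $R_a$ is $\beta/2$-flat, with exceptional set $Z_a$.

Applying this $N$ times, starting from $P$, yields a single round $R$ that is $\beta$-flat with $\beta=2^{-N}$.

\medskip\noindent\textbf{Step 5: A flat round cannot complete its sweep.}
Let $Q_1,\ldots,Q_m$ be the sub-blocks of this round, and let $Z$ be its exceptional set. Some sub-block $Q=Q_i$ satisfies $|Q|\le\frac{\kappa^2}2\sum_{i'<i}|Q_{i'}|$. Otherwise their total length would be at least $s_{\min}(1+\kappa^2/2)^{m-1}\ge2^Js_{\min}>r$.

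Put $y=x_Q$. Relabel the sweep steps of $R$ as $j=1,\ldots,m$, so that $\tau_j=\tau+j\omega/m$. Let $\ell_j$ be the length of the stretch from $x_j$ to $y$. Then $\ell_j$ decreases in $j$, and $|Q|\le\kappa^2\ell_j/2$. The thresholds after the sweep are at least $\tau_m$, so summation by parts gives
\begin{align}
\phi(x_j)-\phi(y)\ge\tau_j\ell_j+\frac\omega m\sum_{i=j+1}^m\ell_i .\label{eq:abel}
\end{align}

Call $j$ \emph{good} if $s_j\le\kappa^2\ell_j/2$. By (\ref{eq:chord}), a good step sees $Q$. For a good step, (\ref{eq:fine}) and $\|w_j\|\le\tau_j+\kappa G$ bound the left side of (\ref{eq:abel}) by $(\tau_j+6\kappa G)\ell_j+H_j(y)$. Hence
\begin{align}
\frac\omega m\sum_{i=j+1}^m\frac{\ell_i}{\ell_j}\le6\kappa G+\frac{H_j(y)}{\ell_j}.\label{eq:good}
\end{align}

Group the indices $j$ by the class $[\lambda,2\lambda)$ containing $\ell_j$. The radii in a group $I$ sum to less than $2\lambda$, so fewer than $4\kappa^{-2}$ of its indices are not good. Let $\mathcal J$ consist of the first good index of each group that has one. This index $j$ is followed in its group by at least $\#I-5\kappa^{-2}$ indices $i$, each with $\ell_i\ge\ell_j/2$. A group with no good index has $\#I-5\kappa^{-2}<0$. Summing (\ref{eq:good}) over $\mathcal J$ therefore gives
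\begin{align}
\frac\omega4\le\frac\omega{2m}\big(m-5J\kappa^{-2}\big)\le6J\kappa G+\sum_{j\in\mathcal J}\frac{H_j(y)}{\ell_j}.\label{eq:sum}
\end{align}

It remains to bound the last sum. Let $j\in\mathcal J$ and $z\in X_j(y)$. Then $|z(y)|\le c_z\ell_j$, where $c_z$ does not depend on $j$:
\begin{itemize}
\item if $z\in\cN(Q)$, take $c_z=\kappa$, since $|z(y)|\le6|Q|\le3\kappa^2\ell_j$;
\item if $z\in Z\setminus\cN(Q)$, take $c_z=2$, by (\ref{eq:cases});
\item otherwise take $c_z=2\beta$, by (\ref{eq:cases}) and (\ref{eq:angle}).
\end{itemize}
The numbers $\ell_j$ with $j\in\mathcal J$ lie in distinct classes. Listing them in increasing order shows that, for each $z$,
\[
\sum_{j\in\mathcal J:\ z\in X_j(y)}\frac{|z(y)|}{\ell_j}\le c_z\big(1+1+\tfrac12+\tfrac14+\cdots\big)=3c_z .
\]
Integrating over $\cN(P)$ and using (\ref{eq:deep}), we get $\sum_{j\in\mathcal J}H_j(y)/\ell_j\le9\kappa G+6\beta\eta$.

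By (\ref{eq:par}), $15J\kappa G\le\omega/10$ and $6\beta\eta=48\chi2^{-N}\omega\le\omega/10$. So (\ref{eq:sum}) gives $\omega/4\le\omega/5$, a contradiction. This proves (\ref{eq:claim}) and the lemma.
\end{proof}

We now finish the proof of the theorem. The number $T_k$ of entries of $\mathsf S_k$ satisfies $T_0=1$ and $T_k=m^{N+1}(1+T_{k-1})$. Hence $T_M\le(2m^{N+1})^M$. Each entry causes at most $J$ probes.

While all probes are correct, the iterates stay in $\mathcal S$. By Lemma \ref{lem:epoch}, each completed epoch then decreases $\phi$ by more than $\epsilon r/4$. So the algorithm stops within
\[
T=\big\lceil J\,(2m^{N+1})^M\big(1+4\Delta/(\epsilon r)\big)\big\rceil
\]
probes. Take $\zeta'=\zeta/T$. By a union bound, all probes are correct with probability at least $1-\zeta$.

The output then satisfies $\sigma(x,s_{\min})\le3\epsilon/4+\alpha\le\epsilon$. Since $2s_{\min}\le\min\{\delta,\gamma\epsilon\}$, Proposition \ref{prop:gap} shows that it is a $(\gamma,\delta,\epsilon)$-PGSP. The number of evaluations is $O(Td\kappa^{-3}\log^2(T/(\kappa\zeta)))$. Finally $\kappa^{-1}=(2GJ/\epsilon)^{O(1)}$ and $MN=O(\chi^2\log(2\chi))$, which gives (\ref{eq:cost}). \qed

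\section{Proof of Corollary \ref{cor}}
There is a number $\Gamma=2^{{\rm poly}(b)}\ge2$ with the following property. If some of the hyperplanes lie within distance $\rho\le1/\Gamma$ of a point, then they share a point within distance $\Gamma\rho$ of it. To see this, project onto the intersection of a maximal subfamily with independent normals. By Cramer's rule, this moves the point by at most $2^{{\rm poly}(b)}\rho$. Each remaining affine form is constant on that intersection. Its value is a rational number of polynomial bit length and of size at most $2^{{\rm poly}(b)}\rho$, so it is zero once $\Gamma$ is large enough.

Let $n$ be the number of hyperplanes. Put $\delta_1=\frac14\min\{1,\gamma\epsilon,r_0\epsilon/G\}$ and $\delta=\Gamma^{-n-1}\delta_1$, and let $x$ be the output. For some $j\in\{0,\ldots,n\}$, no hyperplane has distance from $x$ in $(\Gamma^j\delta,\Gamma^{j+1}\delta]$. Let $x'$ be the projection of $x$ onto the intersection of the hyperplanes within distance $\Gamma^j\delta$.

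Then $x'\in\mathcal B(x,\Gamma^{j+1}\delta)$, and every hyperplane meeting this ball contains $x'$. So every closed cell meeting $\mathcal B(x,\delta)$ contains $x'$. It follows that each $g\in\partial_\delta F(x)$ lies within $2G\delta_1/r_0\le\epsilon/2$ of some $g'\in\partial F(x')$. The proximal map is nonexpansive, so
\[
\|\mathcal G_{\gamma h}(x',g')-\mathcal G_{\gamma h}(x,g)\|\le2\delta_1/\gamma+\epsilon/2\le\epsilon .
\]
Hence $x'$ is a $(\gamma,0,2\epsilon)$-PGSP. \qed

\section{Proof of Theorem \ref{thm:lower}}
The notation of this appendix is independent of the previous ones.

\medskip\noindent\textbf{Step 1: The unscaled function.}
Fix integers $A\ge16$ and $n\ge1$. Put $T=4^n$, $\varrho=(A+2)/(A-5)\le2$ and $R_j=A\varrho^j$. The variables are $x_{t,j}$ for $1\le t\le T$ and $1\le j\le n$. Those with a given $t$ form \emph{row} $t$. Define
\[
y_{t,j}=2^{-j}x_{t,j}\ \ (1\le j\le n),\qquad y_{t,n+1}=0,\qquad y_{1,0}=R_0,\qquad y_{t,0}=R_0\max_{1\le j\le n}\frac{y_{t-1,j}}{R_j}\ \ (t\ge2),
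\]
and the convex, coordinatewise nondecreasing functions
\[
\ell_{t,0}=Ay_{t,0}+y_{t,1}-R_0,\qquad \ell_{t,j}=Ay_{t,j}+y_{t,j+1}-4R_j\quad(1\le j\le n).
\]

For weights $\pi=(\pi_{t,j})\ge0$, with $1\le t\le T$ and $0\le j\le n$, put
\[
\hat\pi_{t,j}=2^{-j}\pi_{t,j},\qquad\|\pi\|_*^2=\sum_{t,j}4^{-j}(\pi_{t,0}+\cdots+\pi_{t,j})^2 .
\]
By Young's convolution inequality, $\|\hat\pi\|\le\|\pi\|_*\le2\|\hat\pi\|$. Let $\Pi$ be the compact convex set of all $\pi\ge0$ with $\|\pi\|_*\le5$ and $\sum_j\pi_{t,j}\le1$ for every $t$. Let $\Omega$ be the box $\{x:-1\le x_{t,j}\le2^jR_j\}$. Set
\[
q_0(x)=\max_{\pi\in\Pi}\sum_{t,j}\pi_{t,j}\ell_{t,j}(x),\qquad p_0(x)=40A\,{\rm dist}(x,\Omega),\qquad F_0=p_0-q_0 .
\]

The function $y_{t,0}$ is $\frac12$-Lipschitz and depends only on row $t-1$. So for $\pi\in\Pi$, every subgradient $u$ of $\sum\pi_{t,j}\ell_{t,j}$ satisfies
\begin{align}
\|u\|\le\big(A+\tfrac A2+\tfrac12\big)\|\hat\pi\|\le10A,\qquad u_{t,j+1}\ge\tfrac12\hat\pi_{t,j}\quad(0\le j<n).\label{eq:u}
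\end{align}
Thus $q_0$ is convex, nonnegative and $10A$-Lipschitz. Projection onto $\Omega$ does not increase $F_0$, and $\ell_{t,j}\le2AR_n$ on $\Omega$. Therefore
\[
F_0(0)\le0,\qquad\inf F_0\ge-\Delta_0,\qquad\text{where }\Delta_0=2A^2(4\varrho)^n .
\]

Call a row \emph{small} if all its entries have absolute value less than $1$. We record three facts.

(a) On $\Omega$, if $j<n$ and $y_{t,j+1}\ge R_{j+1}-1$, then $\ell_{t,j+1}\ge\ell_{t,j}+1$. Indeed, the difference is at least
\[
(A-1)(R_{j+1}-1)-1-AR_j-4R_{j+1}=2R_j-A\ge1 .
\]

(b) On $\Omega$, we have $\ell_{t,0}\ge1$ if $t=1$, or if $\ell_{t-1,j}\ge0$ for some $j\ge1$. In the second case $Ay_{t-1,j}\ge4R_j-2R_j$. So in both cases $y_{t,0}\ge2$, and $\ell_{t,0}\ge2A-1-A\ge1$.

(c) Suppose that rows $t,\ldots,T$ of $x$ are small. Then $\ell_{t',j}<0$ for $t'\ge t$ and $j\ge1$, and $\ell_{t',0}<0$ for $t'>t$. The set $\Pi$ is closed under decreasing entries, so these functions receive weight zero in $q_0$. Also $p_0$ does not depend locally on small rows. Hence, near $x$, the value of $F_0$ is unchanged when rows $t+1,\ldots,T$ are replaced by zero.

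\medskip\noindent\textbf{Step 2: No stationary point has a small last row.}
Let $\delta_0=1/(200A)$. We claim that $\|g\|\ge\frac14$ for every $g\in\partial_{\delta_0}F_0(x)$, whenever row $T$ of $x$ is small. Write $g=v-u$ with $v\in\partial_{\delta_0}p_0(x)$ and $u\in\partial_{\delta_0}q_0(x)$. Let $\bar x$ be the projection of $x$ onto $\Omega$, and $D=\|x-\bar x\|$.

Suppose first that $D>4\delta_0$. Convexity of $p_0$ gives $\ip v{x-\bar x}\ge40A(D-2\delta_0)\ge20AD$. Hence $\|g\|\ge10A$.

Now let $D\le4\delta_0$, and evaluate all $y_{t,j}$ and $\ell_{t,j}$ at $\bar x$. The vector $u$ is a convex combination of subgradients of functions $\sum\pi'_{t,j}\ell_{t,j}$, where each $\pi'$ is a maximizer at a point within $5\delta_0$ of $\bar x$. Let $\pi\in\Pi$ be the same combination of these maximizers. Then the coordinate bound in (\ref{eq:u}) holds for $u$ and $\pi$, and
\begin{align}
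\sum_{t,j}\pi_{t,j}\ell_{t,j}\ge q_0(\bar x)-100A\delta_0=q_0(\bar x)-\tfrac12 .\label{eq:nearopt}
\end{align}

For $j<n$, call $(t,j)$ \emph{free} if $y_{t,j+1}<R_{j+1}-1$, and \emph{blocked} otherwise. Suppose that $\|g\|<\frac14$. We bound three parts of $\hat\pi$.
\begin{itemize}
\item If $(t,j)$ is free, then coordinate $(t,j+1)$ stays below its upper bound throughout $\mathcal B(\bar x,5\delta_0)$. So $v_{t,j+1}\le0$ and $|g_{t,j+1}|\ge\hat\pi_{t,j}/2$. The free part of $\hat\pi$ therefore has norm less than $\frac12$.
\item Move the weight of every blocked pair $(t,j)$ to $(t,j+1)$, simultaneously. No partial sum increases, so the result lies in $\Pi$. By (a) and (\ref{eq:nearopt}), the total blocked weight is at most $\frac12$.
\item The part with $j=n$ has norm at most $2^{-n}\sqrt T=1$.
\end{itemize}
Hence $\|\hat\pi\|\le2$ and $\|\pi\|_*\le4$.

Let $t$ be the first row with $\ell_{t,j}<0$ for all $j\ge1$. It exists because row $T$ of $\bar x$ is small. By (b), $\ell_{t,0}\ge1$. Since $\ell_{t,1}<0$, (a) shows that $(t,0)$ is free.

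Replace row $t$ of $\pi$ by a unit weight at $j=0$. The new value of $\|\cdot\|_*^2$ is at most $16+\frac43<25$, so the result lies in $\Pi$. The left side of (\ref{eq:nearopt}) increases by at least $1-\pi_{t,0}$. Therefore $\hat\pi_{t,0}=\pi_{t,0}\ge\frac12$. This contradicts the bound on the free part and proves the claim.

\medskip\noindent\textbf{Step 3: Embedding.}
Let $V\in\R^{d\times nT}$ have orthonormal columns, and let $B$ be a large constant. Put
\[
F_V(x)=\max\big\{F_0(V^\top x),\ 50A\|x\|-B\big\}.
\]
This function is $50A$-Lipschitz. It is the difference of the convex functions
\[
\max\big\{p_0(V^\top x),\ q_0(V^\top x)+50A\|x\|-B\big\}\qquad\text{and}\qquad q_0(V^\top x),
\]
both of which are $60A$-Lipschitz. Also $F_V(0)-\inf F_V\le\Delta_0$.

Call $x$ \emph{far} if $\|x\|>B':=B/(10A)+1$. Since $F_0(V^\top x)\le40A\|x\|$, we have $F_V=50A\|\cdot\|-B$ on the unit ball around every far point. We claim that for $B$ large enough, independently of $d$ and $V$,
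\begin{align}
\|g\|>\tfrac1{10}\ \text{ for all }g\in\partial_{\delta_0}F_V(x),\quad\text{if $x$ is far or row $T$ of $V^\top x$ is small.}\label{eq:margin}
\end{align}
Write $g=(1-\lambda)Vg_1+50A\lambda g_2$, where $\lambda\in[0,1]$, $g_1\in\partial_{\delta_0}F_0(V^\top x)$ and $g_2\in\partial_{\delta_0}\|\cdot\|(x)$. We may take $\lambda=1$ if $x$ is far. If the second branch is nowhere active on $\mathcal B(x,\delta_0)$, we may take $\lambda=0$, and Step 2 applies. In the remaining case, $\|x\|\ge(B-\Delta_0)/(50A)-\delta_0$.

At any $x'\in\R^{nT}$, subgradients $v$ of $p_0$ and $u$ of $q_0$ satisfy
\[
\ip v{x'}\ge p_0(x'),\qquad\ip u{x'}\le10A\|x'\|\le p_0(x')+10A\,{\rm diam}\,\Omega .
\]
So $\ip{Vg_1}x\ge-10A\,{\rm diam}\,\Omega-50A\delta_0$. Also $\ip{g_2}x\ge\|x\|-2\delta_0$. Put $\mu=50A\lambda$. For large $B$, taking the inner product of $g$ with $x/\|x\|$ gives $\|g\|\ge\mu-\frac1{100}$. This settles far points.

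If row $T$ is small, Step 2 also gives $\|g\|\ge\frac{1-\lambda}4-\mu\ge\frac14-\frac54\mu$. The larger of the two bounds always exceeds $\frac1{10}$. This proves (\ref{eq:margin}).

\medskip\noindent\textbf{Step 4: Each query reveals at most one row.}
Draw $V$ uniformly, and let $V_t$ consist of the $n$ columns belonging to row $t$. Consider a modified oracle that answers query $t$ using $F_V$ with $V_{t+1},\ldots,V_T$ replaced by zero. Against this oracle, query $t$ depends only on $V_1,\ldots,V_{t-1}$ and the random seed of the algorithm.

Given these, each column of $V_t,\ldots,V_T$ is uniform on the unit sphere of a subspace of dimension at least $d-nT$. If query $t$ is not far, Chebyshev's inequality shows that its inner product with such a column has absolute value at least $1$ with probability at most $B'^2/(d-nT)$. Take $d\ge nT+10nT^2B'^2$. Then, with probability at least $9/10$, every query $t\le T$ is far or has small rows $t,\ldots,T$ after applying $V^\top$.

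On this event, (c) and locality show that the modified oracle agrees with the true one at these queries. By (\ref{eq:margin}), none of the first $T$ queries is a $(\delta_0,\frac1{10})$-Goldstein stationary point. By averaging, some fixed $V$ has the same property with probability at least $9/10$.

\medskip\noindent\textbf{Step 5: Scaling.}
Let $A=\lfloor G/(600\epsilon)\rfloor\ge16$ and $c=\delta/\delta_0$, and put $F(x)=10\epsilon c\,F_V(x/c)$. Then $F$ and its two convex parts are $G$-Lipschitz. A point $x$ is $(\delta,\epsilon)$-Goldstein stationary for $F$ exactly when $x/c$ is $(\delta_0,\frac1{10})$-Goldstein stationary for $F_V$. The initial gap of $F$ is at most $4000A^3\epsilon\delta(4\varrho)^n$.

Choose the largest $n$ for which this is at most $\Delta$. Since $4\varrho\le8$ and
\[
\frac\Delta{32000A^3\epsilon\delta}\ge Y:=\frac{\Delta\epsilon^2}{G^3\delta}\ge1,
\]
we have $n\ge1$ and $(4\varrho)^n\ge Y$. Finally $\log_4\varrho\le9/A\le6000\epsilon/G$. Therefore
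\[
T=4^n=\big((4\varrho)^n\big)^{1/(1+\log_4\varrho)}\ge Y^{1-6000\epsilon/G},
\]
which proves the theorem. \qed

\end{document}
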